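# The Exact Trade-off Between Samples and Rounds in Reinforcement Learning with General Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process with $S$ states, $A$ actions and a cumulative reward can be solved from one batch of about $SA$ simulated transitions. For a general concave utility of the occupancy measure, policy gradient methods instead alternate many times between collecting data and updating the policy. We prove that this alternation is unavoidable, and we determine its price. Suppose that $A$ and the horizon are subpolynomial in $S$, and that the horizon is superlogarithmic. Then reaching error $\varepsilon$ for Lipschitz concave utilities in $R$ rounds of data collection takes exactly $S^{1+1/\lceil\varepsilon R\rceil+o(1)}$ samples, whenever $\varepsilon R$ is not an integer. With fewer than $1/\varepsilon$ rounds, one needs essentially enough data to learn the entire transition kernel. The lower bound holds for every algorithm, even with a simulator and a fully known utility. The upper bound comes from a variational policy search method whose number of rounds does not depend on the horizon. We also prove lower bounds for imitation and for maximum entropy exploration.

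## 1 Introduction

Many goals in reinforcement learning (RL) are concave functions of the state-action occupancy measure. Examples are imitating a demonstration, exploring as evenly as possible (Hazan et al., 2019), and respecting constraints (Altman, 1999). Zhang et al. (2020) observed that dynamic programming does not apply to such utilities, and proposed direct policy search in its place. They expressed the policy gradient through the Fenchel dual of the utility. They then showed that gradient ascent converges globally at rate $O(1/t)$, under smoothness assumptions and with exact gradients.

Each gradient is estimated from fresh trajectories of the current policy, so the method returns to the environment again and again. For cumulative rewards this is unnecessary once all states can be sampled: one draws a single batch, fits a model and solves it (Azar et al., 2013; Li et al., 2020). A fitted model can also be solved for a concave utility, by convex programming. The failure of the Bellman equation might therefore be a purely computational matter. This leads to our question.

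> *Do general utilities force a learner to iterate, and if so, how fast can any form of policy search converge?*

We show that iteration is forced, and we identify the optimal rate together with its constant. Our contributions are as follows.

- We determine the minimax error after $R$ rounds with $S^{1+\alpha}$ samples. When $A$ is subpolynomial, the horizon is superlogarithmic and subpolynomial, and $1/\alpha$ is not an integer, the error converges as $S\to\infty$ to
$$\min\{1,\ \lfloor 1/\alpha\rfloor/R\}.$$
For cumulative rewards the same limit is zero already at $R=1$. For all $A\le S$, we show that $S^{2-o(1)}A$ samples are necessary when $R<1/\varepsilon$.
- We give a variational policy search method that attains this error for every Lipschitz concave utility, with no factor of the horizon in the number of rounds. Its running time is exponential in the horizon. A natural policy gradient variant is computationally efficient and loses a factor $\gamma/(1-\gamma)$ in the error.
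- We show that the obstruction occurs for standard utilities. Below about $S^{3/2}A$ samples, every $R$-round learner has error $\Omega(1/R)$ for imitation and $\Omega(1/R^2)$ for maximum entropy exploration.

**Related Work.** The closest result is the sample-adaptivity trade-off of Haghtalab et al. (2025) for learning from several distributions. Supplement A discusses it, along with the literature on general utilities and the techniques we borrow.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. The letter $C$ denotes a sufficiently large universal constant.

## 2 Problem Formulation

Consider a Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions, discount factor $\gamma\in(0,1)$, a known initial distribution $\xi$ and an unknown transition kernel $P$. Policies may be randomized and history dependent. The normalized occupancy measure of a policy $\pi$ is
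$$\lambda^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a),$$
and $d^\pi$ is its state marginal. The goal is to maximize $F(\lambda^\pi)$, where $F$ is a known concave function on the simplex satisfying
$$|F(\lambda)-F(\lambda')|\le \mathrm{TV}(\lambda,\lambda').\tag{2.1}$$
The occupancy measures form a polytope, and each is generated by a stationary policy (Altman, 1999). We fix a stationary maximizer $\pi^*$.

**Example 2.1 (Cumulative and worst-case rewards).** For any finite family $\mathcal R$ of rewards with values in $[0,1]$, the utility $F(\lambda)=\min_{r\in\mathcal R}\langle r,\lambda\rangle$ satisfies (2.1). A single reward gives standard RL.

**Example 2.2 (Imitation).** For a demonstrated state distribution $\mu$, the utility $-\mathrm{TV}(d^\pi,\mu)$ satisfies (2.1).

**Example 2.3 (Exploration).** The entropy of $d^\pi$ equals, up to a constant, minus its Kullback–Leibler divergence from the uniform distribution. It does not satisfy (2.1), and we treat it separately.

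A learner collects data in $R$ **rounds**. In each round it submits a list of requests, which may depend on all earlier rounds. A request specifies a starting distribution, a policy and a positive length. It returns an independent trajectory, called an episode. Requests of length one are the usual simulator queries. After round $R$ the learner outputs a policy $\hat\pi$. Its computation is unrestricted.

Define
$$\mathrm{Err}(R,M)=\inf_{\text{learners}}\ \sup_{P,\xi,F}\ \mathbb E\big[F(\lambda^{\pi^*})-F(\lambda^{\hat\pi})\big].$$
The infimum is over $R$-round learners that always use at most $M$ transitions in total, and $F$ ranges over concave functions satisfying (2.1). Let $M^*(\varepsilon,R)$ be the least $M$ with $\mathrm{Err}(R,M)\le\varepsilon$.

## 3 Variational Policy Search with Few Rounds

Our method makes many policy updates per round, all on stored data. It then runs the resulting policies to collect the next batch. All proofs are in the supplementary material.

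### 3.1 Policy Gradient from Stored Data

Fix a tolerance $\eta\in(0,1/2]$. We truncate time at $T=1+\lceil\ln(1/\eta)/(1-\gamma)\rceil$ and give time $t<T$ the weight $w_t=(1-\gamma)\gamma^t/(1-\gamma^T)$.

A **site** is a triple $x=(t,s,a)$ with $0\le t\le T-2$. A **data set** $\mathcal D$ with counts $n(\cdot)$ consists of independent draws $Y_{x,1},\dots,Y_{x,n(x)}$ from $P(\cdot|s,a)$ at every site. Their frequencies define a time-dependent kernel $\hat P$. Let $\lambda^\pi(\mathcal D)$ be the $w$-weighted occupancy measure under $\hat P$, and let $\lambda_T^\pi$ be the same measure under $P$. Different times use independent samples, so $\mathbb E\lambda^\pi(\mathcal D)=\lambda_T^\pi$.

Following Zhang et al. (2020), we obtain a pseudo-reward from the Fenchel dual $F^*(z)=\min_\lambda\{\langle z,\lambda\rangle-F(\lambda)\}$. We add a small quadratic term:
$$z(\lambda)=\operatorname*{argmin}_{z\in[0,1]^{SA}}\{\langle z,\lambda\rangle+\psi(z)\},\qquad \psi(z)=-F^*(z)+\frac{\eta\|z\|^2}{2SA}.\tag{3.1}$$

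With few samples, $z(\lambda^\pi(\mathcal D))$ overfits $\mathcal D$. We account for this effect exactly. Take a trajectory $\omega=(s_0,a_0,\dots,s_{T-1},a_{T-1})$ with sites $x_t=(t,s_t,a_t)$. Let $\mathcal D\oplus\omega$ be the data set obtained by overwriting $Y_{x_t,1}$ with $s_{t+1}$ for every $t\le T-2$. The **planted reward** of $\omega$ is
$$\rho(\omega)=\sum_{t<T}w_t\;z\big(\lambda^\pi(\mathcal D\oplus\omega)\big)(s_t,a_t)\in[0,1].\tag{3.2}$$

**Lemma 3.1 (Planting identity).** *Fix policies $\pi$ and $\pi'$. Let $\omega$ be generated by $\pi'$ in the true MDP, independently of $\mathcal D$. Then*
$$\mathbb E\big\langle z(\lambda^\pi(\mathcal D)),\lambda^{\pi'}(\mathcal D)\big\rangle=\mathbb E\,\rho(\omega).$$

Thus $\rho$ is an unbiased gradient of the expected smoothed empirical utility, in the space of trajectory distributions. Algorithm 1 in Supplement B takes natural policy gradient steps on $\rho$.

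### 3.2 Convergence in the Number of Rounds

**Theorem 3.2 (Horizon-free convergence rate).** *For all integers $R,D\ge1$ and all $\eta\in(0,1/2]$, Algorithm 1 uses $R$ rounds and at most*
$$S^{1+1/D}A\cdot C R^2T^7\eta^{-7}\ln^3(SA/\eta)\tag{3.3}$$
*transitions. Its output satisfies*
$$\mathbb E\big[F(\lambda^{\pi^*})-F(\lambda^{\hat\pi})\big]\le\frac{D-1}{R}+8\eta.$$

The horizon is absent from the error for the following reason. A step of an optimal trajectory can be undervalued only if the current policies overuse the samples at that step. The next round then multiplies those samples by about $S^{1/D}$. Moreover, the noise at a step averages out if the trajectory later visits a state of comparable probability. The factors by which the steps of one trajectory are short of samples therefore multiply to at most about $S$, however long the trajectory is.

If we omit planting, the method becomes natural policy gradient with the variational pseudo-reward. We call this the Markov variant.

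**Theorem 3.3 (Convergence rate of the Markov variant).** *With $R$ rounds and the sample size (3.3), the Markov variant has expected error at most*
$$\frac{\gamma}{1-\gamma}\cdot\frac{D-1}{R}+8\eta.$$

**Remarks.**

**(1)** Neither theorem requires smoothness of $F$ or a distribution mismatch coefficient.

**(2)** Only the first round uses the simulator. All later episodes start from $\xi$.

**(3)** Taking $D=\lceil\log_2S\rceil$ gives error $\varepsilon$ with $O(\varepsilon^{-1}\log S)$ rounds and a sample size nearly linear in $SA$. We have not optimized the powers of $T$ and $\eta$.

**(4)** An update of the Markov variant costs one convex program (3.1) and one policy evaluation. An update of Algorithm 1 ranges over all $(SA)^T$ trajectories. We do not know whether the horizon-free rate is attainable in polynomial time.

## 4 Lower Bounds for Policy Search

### 4.1 No learner converges faster

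**Theorem 4.1 (Lower bound for general utilities).** *Let $1\le D\le R$, $\eta\in(0,1/2]$ and $2\le A\le S$. Put*
$$\Lambda=(R/\eta)^{CD}\ln S,\qquad h=D(1+\lceil\log_AS\rceil),$$
*and suppose $S^{1/D}\ge\Lambda$.*

*(i) If $M\le S^{1+1/D}/\Lambda$, then $\mathrm{Err}(R,M)\ge\gamma^h\dfrac{D}{R}-9\eta$.*

*(ii) If $M\le S^{1+1/D}A/\Lambda$, then $\mathrm{Err}(R,M)\ge\gamma^h\dfrac{D}{R+D-1}-9\eta$.*

The hard utilities have the form of Example 2.1. In the hard MDPs, the useful actions form a chain. The transition law of each one encodes a key that identifies the next. Decoding a key takes so many samples that it is affordable only after the action holding it has been identified. Each round therefore advances by at most one link.

Theorems 3.2 and 4.1 together give our main result.

**Theorem 4.2 (Exact trade-off between samples and rounds).** *Fix $R$. Let $S\to\infty$ with $2\le A\le S$, $\ (1-\gamma)\ln S\to0$ and $1/(1-\gamma)=S^{o(1)}$.*

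*(i) Suppose $A=S^{o(1)}$. For every $\varepsilon\in(0,1)$ with $\varepsilon R\notin\mathbb Z$,*
$$M^*(\varepsilon,R)=S^{\,1+1/\lceil\varepsilon R\rceil+o(1)}.$$
*For every $\alpha>0$ with $1/\alpha\notin\mathbb Z$,*
$$\mathrm{Err}(R,S^{1+\alpha})\to\min\{1,\lfloor1/\alpha\rfloor/R\}.$$

*(ii) Without that restriction on $A$, we have $M^*(\varepsilon,R)=S^{1+1/D+o(1)}A$ whenever $D\in[R]$ and $\frac{D-1}R<\varepsilon<\frac D{R+D-1}$. In particular, $M^*(\varepsilon,R)=S^{2+o(1)}A$ for all $0<\varepsilon<1/R$.*

For polynomially large $A$ and $D\ge2$, the gap between $D/(R+D-1)$ and $D/R$ remains open.

**The case of cumulative rewards.** For linear $F$, one round of $\tilde O\big(SA/((1-\gamma)\varepsilon^2)\big)$ simulator queries gives error $\varepsilon$ in our normalization (Li et al., 2020). For general utilities, one round needs $S^{2-o(1)}A$ queries to reach any fixed error below the trivial bound of one. This applies to every method that plans on a fixed batch. The failure of dynamic programming thus has a statistical cost.

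### 4.2 Imitation and exploration

The utilities in Theorem 4.1 are minima of exponentially many rewards. A simpler chain gives lower bounds for two standard objectives.

**Theorem 4.3 (Lower bound for imitation and exploration).** *Suppose that $2\le A\le S$ and*
$$S\ge CR^3\ln S,\qquad \frac1{1-\gamma}\ge CR^4\ln^2S,\qquad M\le\frac{S^{3/2}A}{CR^2}.$$
*There are $\xi$ and a uniform distribution $\mu$ on a subset of the states such that every $R$-round learner using at most $M$ transitions has worst-case expected error at least*

- *$1/(CR)$ for the utility $-\mathrm{TV}(d^\pi,\mu)$;*
- *$1/(CR^2)$ for the utility $\mathrm{Entropy}(d^\pi)$.*

Theorem 3.2 with $D=3$ shows that the rate $1/R$ is tight for imitation. For entropy we do not prove a matching upper bound. The theorem does rule out exponential convergence in the number of rounds, uniformly in $S$, at these sample sizes.

## 5 Broader Impact

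This work is theoretical. It suggests that systems trained for imitation or exploration may need repeated deployment even when their existing data cover every state and action. The bounds concern worst cases, and particular applications may be easier.

---

# Supplementary Material

## A Related Work

Since Zhang et al. (2020), concave utilities have been optimized by primal-dual games (Zahavy et al., 2021), mirror descent (Moreno et al., 2024), and policy gradients with estimated occupancy measures (Barakat et al., 2025). Lin et al. (2026) combine natural policy gradient with data reuse for smooth separable utilities. Our Markov variant uses the same familiar update. These works do not characterize how many rounds are necessary. Reward-free exploration gives sample sizes of order $\min\{d,S\}SA$ for convex objectives of $d$ returns (Miryoosefi and Jin, 2022). For a general utility this is $S^2A$.

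Lower bounds on rounds in standard RL arise from exploration (Huang et al., 2022) or from function approximation (Johnson et al., 2024). Neither difficulty is present in a tabular MDP with a simulator.

Haghtalab et al. (2025) study learning a class of VC dimension $d$ from $k$ distributions in $r$ rounds. In the realizable case they obtain the trade-off $dk^{\Theta(1/r)}$. For concave maximization they prove lower bounds in a restricted oracle model. Our lower bounds are information theoretic, our exponent is exact, and our problem has dynamics. The dynamics require the horizon-free analysis of Supplement C, and they supply the factor $A$ in Theorem 4.1(ii).

Several ingredients are borrowed. Multiplying the weight of overused coordinates goes back to Clarkson (1995). Running exponential weights at each state is due to Even-Dar et al. (2009). We use replace-one stability as in Bousquet and Elisseeff (2002). Planting is a size-biasing argument in the spirit of Lyons et al. (1995). The lower bounds draw on pointer chasing (Nisan and Wigderson, 1993), chained convex functions (Nemirovski, 1994), and the limited independence of random linear codes.

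## B The Algorithm of Section 3

Set
$$\ell=1+\lceil\log_2(S/\eta)\rceil,\qquad K=\lceil T^2\ln A/\eta^2\rceil,\qquad m=\lceil2T^4\ell^2/\eta^2\rceil,$$
$$B=\lfloor(S/\eta)^{1/D}\rfloor+1,\qquad \zeta=\frac{\eta^2}{2SAT},\qquad N=\lceil4KRB/\zeta\rceil.$$
When the algorithm stores a transition, it looks only at its site. The next state stays sealed until the transition is placed in a data set.

**Algorithm 1 (Planted variational policy search).** Put $n_0\equiv0$. For $r=1,\dots,R$:

1. **Collect.** If $r=1$, store $4KRmB$ simulator samples at every site. If $r>1$, then for each $k\in[K]$ and $t\le T-2$, run $N$ episodes of $\pi_{r-1,k}$ from $\xi$. Store only the time-$t$ transition of each.
2. **Count.** Let $c_r(x)$ be the number of transitions just stored at $x$. Put
$$n_r(x)=\max\{n_{r-1}(x),\lfloor c_r(x)/(2KR)\rfloor\}.$$
3. **Improve.** Let $\pi_{r,1}$ be the uniform policy. For $k=1,\dots,K$:
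   - Unseal two unused data sets $\mathcal D_{r,k}$ and $\mathcal D'_{r,k}$ with counts $n_r$.
   - Form the planted reward (3.2) from $\pi_{r,k}$ and $\mathcal D_{r,k}$.
   - For every history $y=(s_0,a_0,\dots,s_t)$ with $t<T$ and every action $a$, let $\hat Q(y,a)$ be the expected planted reward when $(y,a)$ is continued by $\pi_{r,k}$ in the empirical kernel of $\mathcal D'_{r,k}$.
   - Put $\pi_{r,k+1}(a|y)\propto\pi_{r,k}(a|y)\exp\big(\sqrt{8\ln A/K}\,\hat Q(y,a)\big)$.

Output the uniform mixture of the policies $\pi_{r,k}$ with $r\in[R]$ and $k\in[K]$. They act arbitrarily from time $T$ onward.

**Markov variant.** Policies depend only on $(t,s)$. The update uses the action-value function of $\pi_{r,k}$ in the empirical kernel of $\mathcal D_{r,k}$, with time-$t$ reward $w_t\,z(\lambda^{\pi_{r,k}}(\mathcal D_{r,k}))$.

**Validity and sample size.** By the end of round $r$, at most $2KRn_r(x)\le\max_{r'\le r}c_{r'}(x)$ samples have been unsealed at $x$. So the data never run out.

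Each episode contributes only one stored transition. Conditionally on everything the algorithm has looked at, the sealed next states are therefore independent and have their true laws. In particular, given the past, $\mathcal D_{r,k}$ and $\mathcal D'_{r,k}$ are independent data sets with counts $n_r\ge2mB$.

The number of transitions is at most $4KRmB\,TSA+RKNT^2$. Since $B\le2S^{1/D}/\eta$, this is bounded by (3.3).

## C Proof of Theorem 3.2

Let $q^\pi(x)$ be the true probability that $\pi$ visits site $x$. Define the sets of **overused** sites
$$U_{r,k}=\{x:q^{\pi_{r,k}}(x)>\zeta n_r(x)\},\qquad U_r=\bigcup_{k\le K}U_{r,k}.$$

Let $d_t$ be the law of $s_t$ under $\pi^*$. Independently of the algorithm, draw a trajectory of $\pi^*$ and a time $\tau\sim w$. For $t\le\tau$ put
$$H_t=\max_{t\le u\le\tau}d_u(s_u).$$
Call this draw **exposed in round $r$** if $H_\tau\ge\eta/S$ and some $t<\tau$ satisfies
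$$x_t\in U_r\quad\text{and}\quad n_r(x_t)<2m\,H_t/H_{t+1}.\tag{C.1}$$
Let $p_r$ be the probability of this event, given the run of the algorithm. Abbreviate $\hat\lambda_{r,k}=\lambda^{\pi_{r,k}}(\mathcal D_{r,k})$ and $z_{r,k}=z(\hat\lambda_{r,k})$.

**Lemma C.1.**

*(i) For each $r$, $\ \frac1K\sum_k\mathbb E\langle z_{r,k},\lambda^{\pi^*}(\mathcal D_{r,k})-\hat\lambda_{r,k}\rangle\le\eta$.*

*(ii) For each $r$ and $k$, $\ \mathbb E\langle z_{r,k},\lambda_T^{\pi^*}-\lambda^{\pi^*}(\mathcal D_{r,k})\rangle\le3\eta+\mathbb Ep_r$.*

*(iii) $\mathbb E\sum_rp_r\le D-1+\eta R$.*

Let $\Phi(\lambda)$ be the minimum value in (3.1). We show below that $F\le\Phi\le F+\eta/2$. By this and Jensen's inequality,
$$\mathbb EF(\lambda_T^{\pi_{r,k}})\ge\mathbb EF(\hat\lambda_{r,k})\ge\mathbb E\big[\langle z_{r,k},\hat\lambda_{r,k}\rangle+\psi(z_{r,k})\big]-\eta/2.$$
Also $F(\lambda_T^{\pi^*})\le\langle z_{r,k},\lambda_T^{\pi^*}\rangle+\psi(z_{r,k})$. Truncation moves any occupancy measure by at most $\gamma^T\le\eta$ in total variation. Hence
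$$\mathbb E\big[F(\lambda^{\pi^*})-F(\lambda^{\pi_{r,k}})\big]\le\mathbb E\langle z_{r,k},\lambda_T^{\pi^*}-\hat\lambda_{r,k}\rangle+\tfrac52\eta.\tag{C.2}$$
Average over $r$ and $k$, and apply Lemma C.1. The average is at most $(D-1)/R+\frac{15}2\eta$. By concavity, the error of the mixture is no larger. ∎

### C.1 Preliminary Technicalities

**Duality.** Let $z$ be a supergradient of $F$ at a relative interior point $\lambda$ of the simplex. Moving a small mass between two coordinates and using (2.1) shows that any two entries of $z$ differ by at most one. After adding a constant, $z\in[0,1]^{SA}$. Thus
$$F(\lambda)=\min_{z\in[0,1]^{SA}}\{\langle z,\lambda\rangle-F^*(z)\}.$$
Both sides are continuous, so the identity extends to the boundary. This gives $F\le\Phi\le F+\eta/2$. Since $\psi$ is $\eta/(SA)$-strongly convex,
$$\|z(\lambda)-z(\lambda')\|\le(SA/\eta)\|\lambda-\lambda'\|.\tag{C.3}$$

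**Proof of Lemma 3.1.** Fix a trajectory $\omega$. Let $f(\mathcal D)$ be invariant under permutations of the samples within each site. The sites $x_t$ are distinct, so exchangeability and independence give
$$\mathbb E\Big[f(\mathcal D)\prod_t\hat P(s_{t+1}|x_t)\Big]=\mathbb E\Big[f(\mathcal D)\prod_t\mathbf 1\{Y_{x_t,1}=s_{t+1}\}\Big]=\mathbb Ef(\mathcal D\oplus\omega)\prod_tP(s_{t+1}|s_t,a_t).$$
Take $f(\mathcal D)=\sum_tw_t\,z(\lambda^\pi(\mathcal D))(s_t,a_t)$. Multiply by $\xi(s_0)$ and by the action probabilities of $\pi'$ along $\omega$. Summing over $\omega$ gives the identity. ∎

**Lemma C.2 (Stability).** *Fix a policy $\pi$ and a site $x=(t,s,a)$ with $q^\pi(x)\le\zeta n(x)$. Let $\hat V$ be the value function under $\hat P$ of any fixed Markov policy, with time-$u$ reward $w_u\,z(\lambda^\pi(\mathcal D))$. Then*
$$\big|\mathbb E\,(\hat P-P)\hat V_{t+1}(x)\big|\le\eta/T.$$

*Proof.* Replace $Y_{x,1}$ by an independent copy, and let $\hat V'$ be the resulting value function. By symmetry and independence,
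$$\mathbb E\hat P\hat V_{t+1}(x)=\mathbb E\hat V_{t+1}(Y_{x,1}),\qquad\mathbb EP\hat V_{t+1}(x)=\mathbb E\hat V'_{t+1}(Y_{x,1}).$$
Let $\hat q$ be the probability that $\pi$ visits $x$ under $\hat P$. It depends only on earlier times and has mean $q^\pi(x)$. The replacement changes the empirical trajectory law of $\pi$ by at most $\hat q/n(x)$ in total variation. It leaves the kernel after time $t$ unchanged. So (C.3) gives
$$\|\hat V_{t+1}-\hat V'_{t+1}\|_\infty\le\frac{2SA\,\hat q}{\eta\,n(x)}.$$
The mean of the right side is at most $2SA\zeta/\eta=\eta/T$. ∎

**Lemma C.3 (Growth of counts).** *With probability at least $1-\eta/T$, the following holds for all $x$ and $i$. If round $r$ is the $i$-th round with $x\in U_r$, then $n_r(x)\ge2mB^i$.*

*Proof.* Let $r<R$ and $x\in U_{r,k}$. In round $r+1$, the episodes of $\pi_{r,k}$ store a binomial number of transitions at $x$. Its mean is at least $N\zeta n_r(x)\ge4KRBn_r(x)$.

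By the Chernoff bound, this number is at least half its mean, except with probability $e^{-KRBn_r(x)/2}\le e^{-4KRm}$. In that case $n_{r+1}(x)\ge Bn_r(x)$. There are at most $RKTSA$ triples $(r,k,x)$, and $RKTSA\,e^{-4KRm}\le\eta/T$. Finally, $n_1\equiv2mB$ and the counts never decrease. ∎

### C.2 Proof of Lemma C.1(i)

Exponential weights with our step size has regret at most $\sqrt{K\ln A/2}$ on any $K$ gain vectors in $[0,1]^A$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Write $\hat Q_k$ for the estimate at step $k$ of round $r$. At every history $y$,
$$\sum_k\big\langle\pi^*(\cdot|y)-\pi_{r,k}(\cdot|y),\hat Q_k(y,\cdot)\big\rangle\le\sqrt{K\ln A/2}\le K\eta/T.\tag{C.4}$$

Let $\rho_k$ be the planted reward at step $k$. Let $Q_k$ be defined like $\hat Q_k$, but with the true kernel. The data set $\mathcal D'_{r,k}$ is fresh and independent across times. Hence $\hat Q_k$ is unbiased for $Q_k$, given the past and $\mathcal D_{r,k}$.

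Telescoping along a trajectory of $\pi^*$ gives the performance difference identity
$$\mathbb E_{\omega\sim\pi^*}\rho_k(\omega)-\mathbb E_{\omega\sim\pi_{r,k}}\rho_k(\omega)=\sum_{t<T}\mathbb E_{y_t\sim\pi^*}\big\langle\pi^*(\cdot|y_t)-\pi_{r,k}(\cdot|y_t),Q_k(y_t,\cdot)\big\rangle.$$
The law of the history $y_t$ does not depend on $k$. By (C.4), the expectation of the left side, averaged over $k$, is at most $\eta$. Apply Lemma 3.1 to both terms, conditionally on the past. ∎

### C.3 Proof of Lemma C.1(ii)

Condition on the past and drop the indices $r,k$. The counts $n$ and the set $U=U_{r,k}$ are then fixed. Let $\hat V_t\in[0,1]$ be the value function of $\pi^*$ under $\hat P$ with rewards $w_uz$. Thus $\langle z,\lambda^{\pi^*}(\mathcal D)\rangle=\langle\xi,\hat V_0\rangle$.

**Step 1: active times.** For $x=(t,s,a)$, let $b(x)$ be the smallest number of the form $2^j\eta/S$, with $j\ge0$ an integer, such that
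$$b(x)\ge m\,d_t(s)/n(x).$$
Since $n\ge m$, this threshold takes at most $\ell$ values.

Along a true trajectory of $\pi^*$, declare time $0$ active. Suppose $t\le T-2$ is active.

- If $x_t\notin U$, the next active time is $t+1$.
- If $x_t\in U$, it is the first $u\in(t,T-1]$ with $d_u(s_u)\ge b(x_t)$, if there is one.

Put $\nu_t(s)=\mathbb P(t\text{ is active},\,s_t=s)$ and $\nu(t,s,a)=\nu_t(s)\pi^*(a|s)$.

Partition $U$ into at most $T\ell$ groups, according to time and threshold. Consider the group with time $t$ and threshold $b$. Start mass $\nu(x)$ at each of its sites and follow $\pi^*$. Stop at the first $u>t$ with $d_u(s_u)\ge b$. Let $g(u,s)$ be the mass stopped at $(u,s)$ under $P$, and let $\hat g(u,s)$ be the same mass under $\hat P$.

Every positive active time has a unique preceding active time. So for $u\ge1$,
$$\nu_u=\sum_{x\notin U\text{ at time }u-1}\nu(x)P(\cdot|x)+\sum_{\text{groups}}g(u,\cdot).\tag{C.5}$$

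**Step 2: each group satisfies $\mathbb E\|\hat g-g\|_1\le\eta/(T\ell)$.** Let $f_u(x)$ and $\hat f_u(x)$ be the masses not yet stopped at a site $x$ of time $u\ge t$, under $P$ and $\hat P$ respectively. Put
$$e_u=\mathbb E\sum_x\hat f_u(x)^2/n(x).$$

Let $\hat X$ be either $\hat g$ or some $\hat f_u$. Its mean is the corresponding true vector. Reveal the data one time at a time. The increment of the Doob martingale of $\hat X$ at time $v$ is
$$\sum_x\frac{\hat f_v(x)}{n(x)}\sum_{i\le n(x)}\big(G_v(Y_{x,i})-\mathbb EG_v(Y_{x,i})\big).$$
Here $G_v(s)$ is the contribution, under $P$, of a unit mass placed at state $s$ at time $v+1$. It is a nonnegative vector of total mass at most one.

The weights $\hat f_v$ depend only on earlier times, and the summands are conditionally independent and centered. So the increment has second moment at most $e_v$. Consequently,
$$\mathbb E\|\hat f_u-f_u\|^2\le\sum_{t\le v<u}e_v,\qquad\mathbb E\|\hat g-g\|^2\le\sum_{v\ge t}e_v.$$

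At the starting time, $\nu(x)/n(x)\le b/m$, so $e_t\le b/m$. For $u>t$, unstopped mass lies only on states with $d_u(s)<b$, and $f_u(x)\le d_u(s)$. Thus $\|f_u\|^2\le b$, and
$$e_u\le\frac1m\Big(b+\sum_{t\le v<u}e_v\Big).$$
Since $m\ge2T$, induction gives $e_u\le2b/m$. Both $g$ and $\hat g$ are supported on the set $\{(u,s):d_u(s)\ge b\}$, which has at most $T/b$ elements. By Cauchy–Schwarz,
$$\mathbb E\|\hat g-g\|_1\le\sqrt{\frac Tb\cdot\frac{2Tb}m}\le\frac\eta{T\ell}.$$

**Step 3: telescoping.** With $\hat V_T=0$, the Bellman equation for the fixed reward $z$ gives
$$\langle\nu_t,\hat V_t\rangle=w_t\sum_{s,a}\nu(t,s,a)z(s,a)+\sum_{x\text{ at time }t}\nu(x)\hat P\hat V_{t+1}(x).$$
For $x\notin U$, Lemma C.2 lets us replace $\hat P$ by $P$. The expected cost, summed over all times, is at most $\eta$.

For a group in $U$, use the strong Markov property under $\hat P$ and discard the nonnegative rewards earned before stopping:
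$$\sum_{x\in\text{group}}\nu(x)\hat P\hat V_{t+1}(x)\ge\sum_{u,s}\hat g(u,s)\hat V_u(s)\ge\sum_{u,s}g(u,s)\hat V_u(s)-\|\hat g-g\|_1.$$
By Step 2, the expected cost over all groups is at most $\eta$.

Now sum over $t$. By (C.5), the terms $\langle\nu_u,\hat V_u\rangle$ with $u\ge1$ cancel. Since $0\le z\le1$, what remains is
$$\mathbb E\langle\xi,\hat V_0\rangle\ge\mathbb E\sum_{t,s,a}w_t\nu(t,s,a)z(s,a)-2\eta\ge\mathbb E\langle z,\lambda_T^{\pi^*}\rangle-\mathbb P(\tau\text{ is inactive})-2\eta.$$

**Step 4: inactive draws are exposed.** The event $d_\tau(s_\tau)<\eta/S$ has probability at most $\eta$. Suppose that it fails and that $\tau$ is inactive. Let $t$ be the last active time before $\tau$. Then $x_t\in U$ and
$$\eta/S\le H_{t+1}<b(x_t).$$
So $b(x_t)$ is not the lowest threshold. Its minimality gives $b(x_t)<2mH_t/n(x_t)$. This implies (C.1), and the draw is exposed in round $r$. Taking the expectation over the past completes the proof. ∎

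### C.4 Proof of Lemma C.1(iii)

Work on the event of Lemma C.3. Fix a trajectory and a time $\tau$ with $H_\tau\ge\eta/S$. For $t<\tau$, let $i_t$ be the number of rounds in which (C.1) holds at $t$.

If $i_t\ge1$, then in the last of those rounds $n_r(x_t)\ge2mB^{i_t}$. Hence $B^{i_t}\le H_t/H_{t+1}$. This inequality also holds when $i_t=0$. Multiplying over $t$ gives
$$B^{\sum_ti_t}\le H_0/H_\tau\le S/\eta<B^D.$$
So each draw is exposed in at most $D-1$ rounds, and $\sum_rp_r\le D-1$. Off the event of Lemma C.3, use $\sum_rp_r\le R$. ∎

## D Proof of Theorem 3.3

Inequality (C.2) and Lemmas C.2 and C.3 hold unchanged for the Markov variant. Let $\hat Q$ and $\hat V$ be its empirical value functions at step $(r,k)$. Telescoping along a true trajectory of $\pi^*$ gives
$$\langle z_{r,k},\lambda_T^{\pi^*}-\hat\lambda_{r,k}\rangle=\sum_{t<T}\mathbb E^{\pi^*}\big[\hat Q_t(s_t,a_t)-\hat V_t(s_t)\big]+\sum_xq^{\pi^*}(x)(P-\hat P)\hat V_{t+1}(x).$$
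By the regret bound (C.4), applied at each $(t,s)$, the first sum averages over $k$ to at most $\eta$.

Conditionally on the past, the expectation of $(P-\hat P)\hat V_{t+1}(x)$ is bounded in one of three ways.

- If $x\notin U_{r,k}$, it is at most $\eta/T$ by Lemma C.2.
- If $n_r(x)\ge mS$, it is at most $\mathbb E\|\hat P(\cdot|x)-P(\cdot|x)\|_1\le\sqrt{S/n_r(x)}\le\eta/T$.
- In all cases it is at most $W_t=\sum_{u>t}w_u$.

So the expectation of the second sum is at most $\eta+\mathbb Ep'_r$, where
$$p'_r=\sum_{x=(t,s,a)\in U_r,\ n_r(x)<mS}q^{\pi^*}(x)W_t\le T.$$
On the event of Lemma C.3, each site appears in this sum in at most $D-1$ rounds, because $B^D>S$. Moreover $\sum_tW_t=\sum_uuw_u\le\gamma/(1-\gamma)$. Therefore
$$\mathbb E\sum_rp'_r\le(D-1)\frac\gamma{1-\gamma}+\eta R.$$
Averaging (C.2) over $r$ and $k$, and using concavity, proves the theorem. ∎

## E Proof of Theorem 4.1

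We build a random instance on which every learner has large average error. Construction I proves part (i), and Construction II proves part (ii). Symbols introduced here are local to this section.

### E.1 The Hard Instances

Choose a prime $q\in[D/\eta,2D/\eta]$ and put
$$b=\Big\lfloor\big(S/(6RDq^{2D+2})\big)^{1/D}\Big\rfloor.$$
A **gate** is a pair $(l,i)$ with level $l\in[R]$ and lane $i\in[D]$. Each gate offers a choice among $\beta_i$ **arms**. The gates are distributed over $J$ **tracks** as follows.

| | Word length $n_i$ | Arms $\beta_i$ | Track of gate $(l,i)$ | $J$ |
|---|---|---|---|---|
| I | $b^D$ | $b$ | $l-i\bmod R$ | $R$ |
| II | $b^i$ | $Ab^{D-i+1}$ | $l-i$ | $R+D-1$ |

A track contains at most one gate of each lane and at most one of each level. Put
$$d_i=\lfloor n_i/(12q^2)\rfloor,\qquad k_i=\lfloor d_i/(2D\log_2S)\rfloor.$$
Under the hypotheses, $b\ge S^{1/D}\eta^4/(192R^6)$. The product $\beta_in_i$ equals $b^{D+1}$ in Construction I and $Ab^{D+1}$ in Construction II. For large $C$ it follows that
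$$b\ge(R/\eta)^{C/2}\ln S,\qquad k_i\ge4,\qquad4R^2DM\le\eta\min_i\beta_ik_i.\tag{E.1}$$

**Codes.** A key is a vector in $\mathbb F_q^{d_D}$. For each lane $i$, draw two linear maps $E_i,X_i:\mathbb F_q^{d_D}\to\mathbb F_q^{n_i}$. Their coordinates are independent, uniformly random linear forms in the first $d_i$ entries of the key. We call the images words, and we write positions in a word as strings of base-$b$ digits.

**Words.** Each arm in lane $i$ has an **entry word** in the image of $E_i$ and an **exit word** in the image of $X_i$. Each arm at level $R$ also has $q$ **tips**, each with a tip word in the image of $E_i$.

Independently and uniformly, choose a true arm in each gate and a true tip on each true arm of level $R$. Let $\kappa_0=0$, and let $\kappa_1,\dots,\kappa_R$ be independent uniform keys.

- The true arm of gate $(l,i)$ has entry word $E_i\kappa_{l-1}$ and exit word $X_i\kappa_l$.
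- The true tip in lane $i$ has word $E_i\kappa_R$.
- Every other word is called false, and encodes its own independent uniform key.

**Dynamics.** The distribution $\xi$ is uniform over the roots of the $J$ tracks. Choices are made by walking down known deterministic trees. Each internal node has between $2$ and $A$ children, and surplus actions duplicate a child. Such a tree has fewer than twice as many nodes as leaves. With at most $S$ leaves, its depth can be taken to be at most $\lceil\log_AS\rceil$.

In Construction I, a leaf names an arm at every gate of the track, together with a tip index. From the leaf, any action draws a uniform position $u\in[b]^D$. The process then moves to an absorbing state that records the track, $u$, and the $u$-th symbols of all selected words. The tip index is used only at level $R$.

In Construction II, the lanes are processed in order. On reaching lane $i$, the state records the track, the digits $u_1,\dots,u_{i-1}$, and the symbols read so far. If the track has a gate in lane $i$, the agent walks down a tree with $qb^{D-i+1}$ leaves. The leaf and the action taken there select an arm and a tip index. A uniform digit $u_i$ is then drawn, and the symbols of the selected words at position $(u_1,\dots,u_i)$ are appended to the state. The identity of the arm is not retained. If the track has no gate in lane $i$, only the digit is drawn. After lane $D$ the state is absorbing.

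Both constructions use at most $6RDq^{2D+2}b^D\le S$ states. We pad with absorbing states. Every trajectory is absorbed by time $h$.

**Utility.** Let $\chi=(\chi_1,\dots,\chi_R)$ be any sequence of keys, and put $\chi_0=0$. A final state of a track belongs to $Z(\chi)$ if some gate $(l,i)$ of that track passes one of two tests at the recorded position:

1. the entry symbol agrees with $E_i\chi_{l-1}$, and the exit symbol disagrees with $X_i\chi_l$;
2. $l=R$, and the tip symbol agrees with $E_i\chi_R$.

Define
$$F(\lambda)=\min_\chi\sum_{s\in Z(\chi)}\sum_a\lambda(s,a).$$
This function is concave and satisfies (2.1). It depends only on the codes, which we reveal to the learner.

**Lemma E.1.** *With probability at least $1-\eta$, all of the following hold.*

*(a) Any set of coordinate forms that contains at most $k_i$ forms from each lane $i$ is linearly independent.*

*(b) If two keys differ in their first $d_i$ entries, their images under $X_i$ agree on at most a $2/q$ fraction of positions.*

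*(c) Call a set of $b$ positions that differ only in the last digit a block. On every block, each false entry word of gate $(l,i)$ agrees with $E_i\kappa_{l-1}$ on at most a $2/q$ fraction. The same holds for each false tip word and $E_i\kappa_R$.*

**Lemma E.2.** *Fix codes satisfying (a). An episode of the learner's output policy selects a true tip with probability at most $2\eta$. The probability is over the instance, the learning process and the episode.*

We first deduce the theorem. Assume (a)–(c).

**The optimal value is large.** Consider the policy that always selects true arms and tips, and fix any $\chi$. Let $l_i$ be the first level at which $\chi_l$ and $\kappa_l$ differ in their first $d_i$ entries. If there is none, put $l_i=R$.

In the first case, gate $(l_i,i)$ passes test 1 with probability at least $1-2/q$, by (b). In the second case it passes test 2 surely.

These $D$ gates lie on distinct tracks. In Construction I all $d_i$ are equal, so all $l_i$ are equal, and $D\le R$. In Construction II we have $l_1\ge\dots\ge l_D$, so $l_i-i$ is strictly decreasing. Hence
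$$F(\lambda^{\pi^*})\ge\gamma^h\frac DJ\Big(1-\frac2q\Big)\ge\gamma^h\frac DJ-2\eta.$$

**The learner's value is small.** Take $\chi=\kappa$. A true arm never passes test 1. The last digit of a position is drawn after the arm is selected. So, by (c), a false arm passes test 1 with conditional probability at most $2/q$. Likewise, a false tip passes test 2 with probability at most $2/q$. Therefore
$$F(\lambda^{\hat\pi})\le\frac{2(D+1)}q+\mathbb P^{\hat\pi}(\text{true tip})\le4\eta+\mathbb P^{\hat\pi}(\text{true tip}).$$
The error is nonnegative even when (a)–(c) fail. By the two lemmas, its average is at least $\gamma^hD/J-9\eta$. Some instance attains at least this average. ∎

### E.2 Proof of Lemma E.1

If (a) fails, then for some $i$, a form of lane $i$ lies in the span of fewer than $Dk_i$ other forms from lanes at most $i$. There are at most $(2Dn_i)^{Dk_i}$ ways to list these forms. Each list has this property with probability at most $q^{Dk_i-d_i}$. Since $2Dn_iq\le S$, the failure probability is at most
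$$\sum_iS^{Dk_i}q^{-d_i}\le D\,2^{-d_1/2}.$$

Now fix two keys that differ in their first $d_i$ entries. Over the randomness of the code, their number of agreements on $n$ given positions is $\mathrm{Bin}(n,1/q)$. It exceeds $2n/q$ with probability at most $e^{-n/(3q)}$.

For (b), take a union bound over the $q^{d_i}\le e^{n_i/(12q)}$ possible differences. The failure probability is at most $De^{-b/(4q)}$.

For (c), a false key shares its first $d_i$ entries with the relevant $\kappa_l$ with probability $q^{-d_i}$. There are at most $S^3$ pairs of an entry or tip word and a block. The failure probability is at most $S^3(2^{-d_1}+e^{-b/(3q)})$.

By (E.1), these three bounds sum to at most $\eta$ for large $C$. ∎

### E.3 Proof of Lemma E.2

**Cutting the chain.** For $2\le l\le R+1$, define a second law $\mathbb P_l$ on instances. Under $\mathbb P_l$, each word that would encode one of $\kappa_{l-1},\dots,\kappa_R$ instead encodes its own independent uniform key. The MDP is then independent of the true arm indices at levels at least $l$. It is also independent of the true tip indices.

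Fix the true indices and all external randomness, namely the learner's seed, the starting states, the action randomization and the digits. The interaction becomes a decision tree that reads symbols of words. By a **record** we mean this external randomness together with the symbols read in some completed rounds, and possibly in an initial part of one further episode. Episodes within a round do not depend on each other, so that further episode may be simulated first.

Call a record **$l$-safe** if, for each $j\ge l-1$ and each lane $i$, it contains at most $k_i$ symbols from the lane-$i$ words assigned to $\kappa_j$.

By (a), the distinct symbols read from these words in an $l$-safe record are independent and uniform, under both $\mathbb P$ and $\mathbb P_l$. The remaining words are independent of these words, and have the same joint law in both cases. Hence:

$(\ast)$ *Given the true indices, every $l$-safe record has the same probability under $\mathbb P$ and $\mathbb P_l$.*

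**One link per round.** Let $G_r$ be the event that, during rounds $1,\dots,r$, the true arm of every gate $(l,i)$ with $l\ge r$ is used at most $k_i/4$ times. Let $G_0$ be the sure event.

Fix $r\ge1$, a gate $(l,i)$ with $l\ge r$, and an episode number $e\le M$. We claim that
$$\mathbb P\big(G_{r-1},\text{ and episode }e\text{ occurs by round }r\text{ and uses the true arm of }(l,i)\big)\le1/\beta_i.\tag{E.2}$$

Suppose first that $l=1$. Then $r=1$, and the episode selects this arm before reading any symbol. Indeed, in Construction I all choices precede all symbols, and in Construction II levels increase along a track. So (E.2) holds.

Suppose next that $l\ge2$. Take the record of rounds $1,\dots,r-1$. If episode $e$ belongs to round $r$, extend the record by that episode, up to its choice at the gate.

On $G_{r-1}$, each key $\kappa_j$ with $j\ge l-1$ has contributed at most $k_{i'}/2$ symbols in each lane $i'$ during the completed rounds. The extra episode adds at most two. So the record is $l$-safe. By $(\ast)$, the event in (E.2) has the same probability under $\mathbb P_l$. Under that law the true arm is uniform and independent of the record. This proves (E.2).

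Sum (E.2) over episodes, apply Markov's inequality, and sum over gates. By (E.1),
$$\mathbb P(G_R^c)\le\sum_{r=1}^R\mathbb P(G_{r-1}\cap G_r^c)\le\frac{4R^2DM}{\min_i\beta_ik_i}\le\eta.$$

Finally, extend the record of all $R$ rounds by an episode of $\hat\pi$, up to its choice of tip. On $G_R$ this record is $(R+1)$-safe. Under $\mathbb P_{R+1}$, the chosen tip index is true with probability at most $1/q\le\eta$. Together with $(\ast)$ and the bound on $\mathbb P(G_R^c)$, this proves the lemma. ∎

## F Proof of Theorem 4.2

Fix $D$ and $\eta$. Under the assumptions, $\gamma^h\to1$ and $\Lambda=O(\ln S)$. The sample size (3.3) is $S^{1+1/D+o(1)}A$.

For the first claim of (i), take $D=\lceil\varepsilon R\rceil\le R$. Choose $\eta$ so small that
$$\frac{D-1}R+8\eta<\varepsilon<\frac DR-9\eta.$$
Theorem 3.2 gives the upper bound on $M^*$, and Theorem 4.1(i) gives the lower bound.

For the second claim, apply Theorem 3.2 with $D=\lfloor1/\alpha\rfloor+1$, and note that the error never exceeds one. If $\alpha<1$, also apply Theorem 4.1(i) with $D=\min\{R,\lfloor1/\alpha\rfloor\}$. Then let $\eta\to0$.

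Part (ii) follows like the first claim, using Theorem 4.1(ii). ∎

## G Proof of Theorem 4.3

**Instance.** Put $L=R+1$, $n=\lfloor S/(4L)\rfloor$ and $\beta=An$. There are $2nL$ absorbing states $(j,u,\pm)$, with $0\le j\le R$ and $u\in[n]$. Let $\mu$ be uniform on them.

Each level $l\in[L]$ has a deterministic tree with $n$ leaves. A leaf and an action select one of $\beta$ arms. This uses at most $4nL\le S$ states, and we pad as before.

Each arm has an entry word in $\{\pm1\}^n$. If $l\le R$, it also has an exit word. Using an arm draws a uniform position $u$.

- At level $l\le R$, the next state is $(l-1,u,\text{entry}(u))$ or $(l,u,\text{exit}(u))$, with equal probability.
- At level $L$, it is $(R,u,\text{entry}(u))$.

The distribution $\xi$ gives mass $1/L$ to the root of each level $l\le R$, and mass $1/(2L)$ to the root of level $L$. It spreads the remaining $1/(2L)$ uniformly over the states $(0,u,+)$.

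Let $\sigma_0$ be the all-ones word, and let $\sigma_1,\dots,\sigma_R$ be independent uniform words. Choose a uniform true arm at each level $l$. Give it entry word $-\sigma_{l-1}$ and, if $l\le R$, exit word $\sigma_l$. All other words are independent and uniform. The policy that selects the true arms has absorption law exactly $\mu$.

**The last true arm stays hidden.** Let $G_r$ be the event that, during rounds $1,\dots,r$, there is no $l\in[r,R]$ for which the same position is read from both the true exit word of level $l$ and the true entry word of level $l+1$. Let $G_0$ be the sure event.

For $r\ge2$, let $\mathbb P_r$ replace all words $\pm\sigma_j$ with $j\ge r-1$ by independent uniform words. The words $\sigma_j$ and $-\sigma_j$, read at disjoint positions, give independent uniform signs. So, as in $(\ast)$, the laws $\mathbb P$ and $\mathbb P_r$ agree on records of the first $r-1$ rounds that satisfy $G_{r-1}$.

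An episode reads no symbol before selecting its arm. The arms and positions of round $r$ are therefore determined by that record, which includes the external randomness. Under $\mathbb P_r$, the true arms at levels at least $r$ are independent of the record. For $r=1$ this independence holds under $\mathbb P$ itself.

Two given episodes draw the same position with probability $1/n$. Given the record, they use the true arms of two consecutive levels at least $r$ with probability at most $1/\beta^2$. Hence
$$\mathbb P(G_R^c)\le\sum_{r=1}^R\mathbb P(G_{r-1}\cap G_r^c)\le\frac{RM^2}{n\beta^2}\le\frac18.$$

Let $x$ be the probability that $\hat\pi$, started at the root of level $L$, selects the true arm. Under $\mathbb P_{R+1}$ its mean is $1/\beta$. So $\mathbb P(G_R,\,x>1/2)\le2/\beta\le1/8$.

**Missing that arm is costly.** Define $\varphi(j,u,\pm)=\pm\sigma_j(u)$, so that $\langle\varphi,\mu\rangle=0$.

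By Hoeffding's inequality, all false words have correlation at most $1/(8L)$ in absolute value with the corresponding $\sigma_j$, except with probability $2S^2e^{-n/(128L^2)}\le1/8$.

Let $p$ be the absorption law of $\hat\pi$. A true arm at level $l\le R$ contributes zero to $\langle\varphi,p\rangle$, because its entry and exit words cancel. So, with probability at least $1/2$,
$$\langle\varphi,p\rangle\ge\frac{1-x}{2L}-\frac1{8L}\ge\frac1{8L}.$$
On this event $\mathrm{TV}(p,\mu)\ge1/(16L)$. By Pinsker's inequality,
$$\mathrm{Entropy}(\mu)-\mathrm{Entropy}(p)=\mathrm{KL}(p\,\|\,\mu)\ge\frac1{128L^2}.$$

**Discounting.** Every trajectory is absorbed by time $h_0=1+\lceil\log_2S\rceil$. Put $\delta=1-\gamma^{h_0}\le(1-\gamma)h_0$. For any policy with absorption law $p$, we have $d^\pi=(1-\delta)p+\delta p'$ for some distribution $p'$. Therefore
$$\mathrm{TV}(d^\pi,p)\le\delta,\qquad|\mathrm{Entropy}(d^\pi)-\mathrm{Entropy}(p)|\le\delta\ln S+2\sqrt\delta.$$
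The second bound uses that the binary entropy of $\delta$ is at most $2\sqrt\delta$.

Apply these bounds to $\hat\pi$ and to the policy that selects the true arms. For large $C$, the assumption on $\gamma$ makes the combined corrections at most half of the respective gaps. With probability at least $1/2$, the error is thus at least $1/(32L)$ for imitation and at least $1/(256L^2)$ for entropy. Errors are nonnegative, so averaging proves the theorem. ∎
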